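\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\sol}[1]{\mathsf{sol}(#1)}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Ftwo}{\mathbb{F}_2}
\newcommand{\Cnt}{\mathsf{Cnt}}
\newcommand{\thresh}{\mathsf{thresh}}
\newcommand{\ApproxMC}{\ensuremath{\mathsf{ApproxMC}}}
\newcommand{\Core}{\ensuremath{\mathsf{ApproxMCCore}}}
\newcommand{\RoundMC}{\ensuremath{\mathsf{RoundMC}}}
\newcommand{\PadMC}{\ensuremath{\mathsf{PadMC}}}
\newcommand{\PadTest}{\ensuremath{\mathsf{PadTest}}}

\begin{document}
\title{Padding Meets Approximate Model Counting:
The Optimal Error Exponent of\\ Black-Box XOR Counters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Padding Meets Approximate Model Counting}
\institute{}
\maketitle

\begin{abstract}
An approximate model counter estimates the number of solutions of a Boolean
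formula within a factor $1+\varepsilon$, except with probability $\delta$.
Counters based on XOR hashing reach a small $\delta$ by repeating a core
procedure $\Theta(\log(1/\delta))$ times. Every repetition needs a
\emph{refutation}, that is, a solver call on an unsatisfiable formula. The
rounding technique of Yang and Meel lowers the constant in this bound.

We determine the cost of confidence for black-box counters that add constraints
to one copy of the formula. Suppose that such a counter makes at most $q$ solver
calls, that at most $r$ of them are refutations, and that the added constraints
other than XORs and blocking clauses involve at most $d$ variables per call. Its
best possible failure probability is $2^{-(1\pm\gamma)r(d+\log_2q)}$. This holds
for every fixed $\gamma>0$ and all $\varepsilon\le1$, once $q$ exceeds a
polynomial in the other parameters; the lower bound also requires at least
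$2r(d+\log_2q)$ input variables. The optimum is attained by \emph{padding} the
input with a fixed 2-CNF on fresh variables. In particular, one refutation and
polynomially many calls suffice for any confidence. We also show that, after
padding with $O(\log(1/(\varepsilon\delta)))$ AND gates, one run of the core of
{\ApproxMC} with threshold $O(\varepsilon^{-2}\log(2/\delta))$ gives an
$(\varepsilon,\delta)$-guarantee. Our bounds concern solver calls, not the time
spent inside them.
\end{abstract}

\section{Introduction}\label{sec:intro}

Model counting asks how many assignments satisfy a given Boolean formula $F$.
The problem is $\#\mathsf{P}$-complete~\cite{V79}, so applications often settle
for an estimate that is within a factor $1+\varepsilon$ of the count with
probability at least $1-\delta$. Stockmeyer showed how to obtain one from hash
functions and an $\mathsf{NP}$ oracle~\cite{S83}. The {\ApproxMC} family of
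counters~\cite{CMV13,CMV16} made the approach practical by combining random XOR
constraints with SAT solvers.

The core of {\ApproxMC} adds random XORs to $F$ until the surviving solutions,
called a \emph{cell}, are few enough to be listed. It then scales up their
number. To know that the list is complete, the solver must prove that a formula
is unsatisfiable. We call such a solver call a \emph{refutation}. A satisfying
assignment can be checked by evaluation, whereas a refutation has to be trusted
or supported by a proof. Refutations are therefore the central difficulty in
certifying an approximate count~\cite{TYSMM24}.

One run of the core is guaranteed to succeed only with constant probability.
The counter takes the median of $\Theta(\log(1/\delta))$ runs, each with its own
refutation. Yang and Meel~\cite{YM23} identified these repetitions as the
obstacle to counting with high confidence. They analyzed the underestimation
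event $L$ and the overestimation event $U$ separately, and balanced the two by
rounding. For $\varepsilon=0.8$ and $\delta=0.001$, their counter {\RoundMC}
needs 19 runs where {\ApproxMC} needs 117. The number of runs still grows
linearly in $\log(1/\delta)$. This leaves two questions. How much of the growth
is forced on every counter built from XORs? And what is the least that one must
add to XORs to remove it?

The main contribution of this paper is an answer to both questions, including
the leading constant. We consider black-box counters that conjoin one copy of
$F$ with XORs, with blocking clauses, and with arbitrary constraints on at most
$d$ variables. Let $\delta^*$ be the least failure probability of such a counter
with at most $q$ calls, at most $r$ of which are refutations. We prove that
\begin{equation}\label{eq:main}
 \log_2(1/\delta^*)=(1\pm\gamma)\,r\,(d+\log_2q).
\end{equation}
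Here $\gamma>0$ is any constant, $\varepsilon\le1$, the formula has
$n\ge2r(d+\log_2q)$ variables, and $q$ is at least a polynomial in
$n,r,d,1/\varepsilon$ whose degree depends on $\gamma$
(Theorem~\ref{thm:main}).

For $d=0$, Equation~\eqref{eq:main} says that about $\log(1/\delta)/\log q$
refutations are necessary. No rounding rule, estimator, or adaptive choice of
XORs avoids this. For $r=1$, it says that a single refutation supports any
confidence, and that each further variable outside the XORs is worth
asymptotically one bit of confidence.

The upper bound comes from \emph{padding}. We conjoin $F$ with disjoint
at-most-one constraints on fresh variables, and let the XORs range over old and
new variables together. This only multiplies the count by a known number, so it
may seem useless. Its effect is to make parities that are nearly constant on the
solutions exponentially rare. We show that, without such parities, a cell is
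very unlikely to be too small. This controls $L$. The event $U$ needs no
padding, since it can be suppressed by additional satisfiable calls.

The counter that attains~\eqref{eq:main} makes many satisfiable calls. Our
second result avoids this by using a larger padding. After we append
$O(\log(1/(\varepsilon\delta)))$ AND gates on fresh inputs, \emph{one} run of
the existing core with threshold $O(\varepsilon^{-2}\log(2/\delta))$ is an
$(\varepsilon,\delta)$-counter (Theorem~\ref{thm:single}). It uses one hash
function and no median. The reason is that, with $\ell$ gates, the size of a
cell of mean $\mu$ has a distribution function within $2\mu^3(3/4)^\ell$ of the
one given by a fully random hash function, whatever $F$ is.

The results are theoretical. Padding may make an individual solver call harder,
and we make no claim about running time in practice.

Section~\ref{sec:prelim} fixes the notation and the model, and
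Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:weakness}
proves the lower bound, and Section~\ref{sec:padding} presents the counter that
matches it. Section~\ref{sec:single} analyzes a single run of the core.
Section~\ref{sec:conclusion} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}

Let $F$ be a formula over $x=(x_1,\dots,x_n)$. We view its solution set
$\sol{F}$ as a subset of $\Ftwo^n$ and write $N=|\sol{F}|$. Throughout,
$0<\varepsilon\le1$ and $\log$ means $\log_2$. For a counter with output
$\widehat N$, let $L$ be the event $\widehat N<N/(1+\varepsilon)$ and let $U$ be
the event $\widehat N>(1+\varepsilon)N$. The counter \emph{fails} if $L$ or $U$
occurs.

\subsection{XOR Hash Functions and XOR Counters}

A \emph{random XOR hash} with $m$ rows is a map $h(x)=Ax+\alpha$, where the
matrix $A$ and the vector $\alpha\in\Ftwo^m$ are uniform and independent. Its
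\emph{cell} is the set of solutions with $h(x)=0$. We use the following standard
fact.

\begin{proposition}\label{prop:affine}
The values of a random XOR hash at affinely independent points are independent
and uniform. In particular, this holds for any three distinct points.
\end{proposition}

\begin{definition}\label{def:counter}
Let $r,q\ge1$ and $d\ge0$ be integers. An \emph{$(r,d,q)$-counter} is a
randomized adaptive algorithm that knows $n$ and $\varepsilon$, and accesses $F$
only through solver calls of the form
\[
 F(x)\wedge X(x,y)\wedge G(x,y)\wedge \mathit{Block}(x,y).
\]
Here $y$ is any list of auxiliary variables, $X$ is any system of XOR
constraints, and $G$ is any formula in which at most $d$ variables occur. The
formula $\mathit{Block}$ excludes only assignments whose $x$-part appeared in an
earlier answer. All of these may change from call to call. The solver returns a
satisfying assignment of its choice, or reports that none exists. The latter
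answer is a \emph{refutation}. Every execution makes at most $q$ calls and
receives at most $r$ refutations.
\end{definition}

We write $\delta^*=\delta^*(n,\varepsilon;r,d,q)$ for the infimum, over all
$(r,d,q)$-counters, of the largest failure probability over all $n$-variable
formulas and all solvers. Apart from preprocessing, {\ApproxMC} and {\RoundMC}
are counters with $d=0$. The model does not include algorithms that read the
clauses of $F$ or place several copies of $F$ in one call.

\subsection{A Helpful Inequality}

\begin{lemma}\label{lem:three}
Let $\zeta_1,\dots,\zeta_t$ be 3-wise independent complex random variables with
$|\zeta_i|\le1$. Then
\[
 \Big|\E\prod_i\zeta_i-\prod_i\E\zeta_i\Big|
 \le\frac13\Big(\sum_i\E|\zeta_i-1|\Big)^3.
\]
\end{lemma}
\begin{proof}
Put $w_i=\zeta_i-1$. Applying the identity
$\prod_i\zeta_i=1+\sum_iw_i\prod_{j>i}\zeta_j$ three times gives
\[
 \prod_i\zeta_i=1+\sum_iw_i+\sum_{i<j}w_iw_j
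 +\sum_{i<j<k}w_iw_jw_k\prod_{l>k}\zeta_l.
\]
The first three terms have the same expectation as under full independence. In
both settings, the last term has expected modulus at most
$\frac16(\sum_i\E|w_i|)^3$. \qed
\end{proof}

\section{Related Work}\label{sec:related}

Gomes, Sabharwal, and Selman~\cite{GSS06} used XOR constraints with SAT solvers
to bound model counts, and found lower bounds easier to guarantee than upper
bounds. {\ApproxMC}~\cite{CMV13,CMV16} provides two-sided guarantees. After the
rounding technique~\cite{YM23}, Lei et al.~\cite{LTPX25} optimized its
parameters, and Pote, Meel, and Yang~\cite{PMY25} reduced the number of calls
for large tolerances. The certified counter of Tan et al.~\cite{TYSMM24} checks
$O(\log(1/\delta))$ refutations. All these $(\varepsilon,\delta)$-counters
obtain their confidence from independent repetitions.

Earlier lower bounds concern the total number of calls. Chakraborty et
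al.~\cite{CCKM23} showed that $\widetilde\Omega(\log n)$ black-box calls are
needed even when the solver returns solutions. For calls that only report
satisfiability, Bshouty et al.~\cite{B17} proved a bound of
$\Omega(\varepsilon^{-1}\log(1/\delta))$ for small $\delta$. We know of no
earlier bound that relates the confidence to the number of refutations or to the
amount of nonlinearity in the constraints.

It is well known that stronger hash functions can replace repetition. Highly
independent families satisfy Chernoff bounds~\cite{SSS95}, and Bellare,
Goldreich, and Petrank~\cite{BGP00} used them with an $\mathsf{NP}$ oracle.
Aamand et al.~\cite{A20} removed the median from streaming algorithms by means
of strongly concentrated hashing; this is the closest precedent for
Section~\ref{sec:single}. These works replace the hash function by a nonlinear
one. We keep the XORs and add a fixed formula whose size does not depend on $F$.
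There is an analogy with quantum circuits, where a few non-Clifford gates turn
random Clifford circuits into approximate designs~\cite{H23}.

On the padding variables, an XOR hash acts as simple tabulation hashing, which
was analyzed by P\u{a}tra\c{s}cu and Thorup~\cite{PT12} and by Aamand and
Thorup~\cite{AT19}. Their bounds are meant for a constant number of characters.
We need many characters over a constant alphabet, and there those bounds do not
decay. Our proofs borrow three ideas: the variance computation behind the
leftover hash lemma~\cite{ILL89}, the extraction of a large independent subset
from a dependent one, as in~\cite{PT12}, and Gowers's averages over
cubes~\cite{G01}.

\section{Weakness of XOR Hashing}\label{sec:weakness}

Suppose that $\sol{F}$ is a large affine subspace and that a cell has expected
size $\mu\ge1$. The cell is empty whenever some sum of the XORs is violated by
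the entire subspace, and this has probability of order $1/\mu$. Under a fully
random hash function the probability would be about $e^{-\mu}$. We show that
this weakness affects every counter.

\begin{theorem}\label{thm:lower}
Let $b_0=r\,(d+\log q+\log(r+2)+11)$. If $n\ge b_0+r$, then
$\delta^*\ge2^{-b_0-2}$.
\end{theorem}

The proof hides a large affine subspace of solutions from all $r$ refutations at
once. The $r$ events are dependent, and the next lemma shows that the dependence
costs little. Let $\mathcal A$ be the $(n+1)$-dimensional vector space of affine
functions $\Ftwo^n\to\Ftwo$.

\begin{lemma}\label{lem:avoid}
Let $H_1,\dots,H_r\subseteq\Ftwo^n$ be affine subspaces of dimension $a$, where
$r\le a\le n$. Let $W$ be a uniformly random $r$-dimensional linear subspace of
$\mathcal A$. With probability at least $\big(2^{a-r+2}(r+2)\big)^{-r}$, the
space $W$ contains, for every $i$, a function that is identically $1$ on $H_i$.
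\end{lemma}
\begin{proof}
Let $O_i$ be the space of functions in $\mathcal A$ that vanish on $H_i$, and
let $I_i=1+O_i$. Both sets have $2^{n-a}$ elements. We want $W$ to meet every
$I_i$.

Consider the following process. Start with $Y=\{0\}$. For $j=1,\dots,r$, if
$Y\cap I_j=\emptyset$, pick $g\in I_j$ uniformly and replace $Y$ by the span of
$Y$ and $g$. Finally, pick $W$ uniformly among the $r$-dimensional subspaces
containing $Y$. Let $\nu$ be the resulting distribution of $W$. Every subspace
in its support meets all the $I_i$. We first show that
\begin{equation}\label{eq:planted}
 \E_\nu|W\cap O_i|\le r+2\qquad\text{for every }i.
\end{equation}

Fix $i$ and a step $j$ at which some $g$ is picked, and condition on the current
$Y$. Put $p=\Pr[g\in O_i+Y]$ and $p'=\Pr[g\in I_i+Y]$. The size $|Y\cap O_i|$
doubles on the first of these events and is unchanged otherwise. Let
$J=O_j\cap(O_i+Y)$. Then $p'=|J|/|O_j|$. The set $I_j\cap(O_i+Y)$ is empty or a
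coset of $J$, so $p\le p'$. We make two observations.
\begin{description}
\item[$O1$:] Let $Z_i=|Y\cap O_i|$ while $Y\cap I_i=\emptyset$, and let $Z_i=0$
afterwards. If $Z_i\ne0$, the two events above are disjoint. The first doubles
$Z_i$, the second sets it to $0$, and otherwise it is unchanged. Since
$p\le p'$, the expectation of $Z_i$ never increases. Thus $\E Z_i\le1$ at all
times.
\item[$O2$:] We have $J+Y\subseteq O_i+Y$ and $J\cap Y=O_j\cap Y$. Comparing
sizes gives $|J|/|O_j\cap Y|\le|O_i|/|O_i\cap Y|$. The expected increase of
$|Y\cap O_i|$ at this step is therefore
$p|Y\cap O_i|\le p'|Y\cap O_i|\le|Y\cap O_j|=Z_j$.
\end{description}
By $O1$ and $O2$, the final $Y$ satisfies $\E|Y\cap O_i|\le1+r$. Each function
outside $Y$ lies in $W$ with probability at most $2^{r-n-1}$. So the last stage
adds at most $2^{r-a-1}\le1$ elements of $O_i$ in expectation. This
proves~\eqref{eq:planted}.

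Let $u$ be the probability of a single subspace under the uniform distribution.
A given sequence of $t\le r$ picks has probability $2^{-(n-a)t}$, and its span
$Y$ has dimension $t$. A uniform $W$ contains $Y$ with probability
\[
 \prod_{k=0}^{t-1}\frac{2^r-2^k}{2^{n+1}-2^k}\ge2^{(r-n-2)t}.
\]
Hence this sequence contributes at most $u\,2^{(a-r+2)t}$ to $\nu(W)$ for each
$W\supseteq Y$. For a fixed $W$, step $j$ offers at most
$|W\cap I_j|\le|W\cap O_j|$ picks inside $W$. Consequently,
\[
 \nu(W)\le u\,2^{(a-r+2)r}\prod_{j=1}^r|W\cap O_j|.
\]
Summing the resulting lower bound on $u$ over the support of $\nu$, we find that
the desired probability is at least
\[
 2^{-(a-r+2)r}\,\E_\nu\prod_{j}|W\cap O_j|^{-1}
 \ge 2^{-(a-r+2)r}(r+2)^{-r}.
\]
The last step uses~\eqref{eq:planted} and Jensen's inequality for the convex
function $(t_1,\dots,t_r)\mapsto1/(t_1\cdots t_r)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
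Put $a=r+d+\lceil\log q\rceil+8$ and $\pi=(2^{a-r+2}(r+2))^{-r}$. Then
$\pi\ge2^{-b_0}$ and $a\le n$. Suppose that some counter fails with probability
less than $\pi/4$ for every formula and solver.

Let $S_0$ contain each point of $\Ftwo^n$ independently with probability
$p=2^{-r-5}$. Run the counter on a formula with solution set $S_0$. Let the
solver return the lexicographically first satisfying assignment, comparing
$x$-parts first. We reveal $S_0$ lazily. To answer a call, go in order through
the points $x$ that extend to a solution of $X\wedge G\wedge\mathit{Block}$, and
stop at the first member of $S_0$.

Each call reveals at most one new member of $S_0$, and each newly revealed point
is a member with probability $p$. The expected number of revealed points is thus
at most $q/p$. By Markov's inequality, with probability at least
$1-\frac18-\frac18-\frac14=\frac12$, all of the following hold:
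\begin{enumerate}
\item at most $8q/p=2^{r+8}q$ points are revealed;
\item $|S_0|<2^{n-r-2}$;
\item the counter does not fail.
\end{enumerate}
Fix $S_0$ and the coins of the counter so that they hold. The output is then at
most $2|S_0|<2^{n-r-1}$.

Consider a refuted call, and let $P$ be the set of $x$-parts of the solutions of
$X\wedge G$. Every point of $P$ was either examined in this call or returned
earlier. Hence $|P|\le2^{r+8}q$. Suppose that $P\ne\emptyset$. The solutions of
$X$ form an affine subspace, which the values of the variables of $G$ split into
at most $2^d$ parallel pieces. The projections of these pieces to $x$ have equal
sizes, and $P$ contains at least one of them. So the projection of the whole
subspace has at most $2^d|P|\le2^a$ points. It follows that there are
$a$-dimensional affine subspaces $H_1,\dots,H_r$ such that the set $P$ of each
refuted call lies in one of them.

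Choose $W$ as in Lemma~\ref{lem:avoid}, independently of $S_0$ and the coins.
Let $V$ be the set of common zeros of $W$. The constant function $1$ lies in $W$
with probability at most $2^{r-n-1}\le\pi/2$, and otherwise $|V|=2^{n-r}$. By
the lemma, with probability at least $\pi/2$ the set $V$ has $2^{n-r}$ points
and is disjoint from every $H_i$.

Now run the counter on a formula with solution set $S_0\cup V$. Let the solver
answer as before whenever the call has a solution with $x\in S_0$. If $V$ avoids
every $H_i$, the refuted calls remain unsatisfiable. The execution is then
unchanged, and its output is less than $|V|/2$, so the counter fails. Averaged
over $S_0$ and $W$, the failure probability is at least
$\frac12\cdot\frac\pi2$. Some fixed $S_0$ and $W$ attain this value, a
contradiction. \qed
\end{proof}

The failure produced by this proof is always an underestimate. This suggests
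that a counter should devote its refutations entirely to $L$ and deal with $U$
by other means.

\section{Padding Model Counting}\label{sec:padding}

We present the counter {\PadMC} in Section~\ref{sec:algorithm}.
Section~\ref{sec:reduction} states a tail bound and deduces that {\PadMC}
matches Theorem~\ref{thm:lower}. Section~\ref{sec:tailproof} proves the tail
bound.

\subsection{Algorithm}\label{sec:algorithm}

For integers $s\ge2$ and $\ell\ge0$, the padding $G_{s,\ell}(y,z)$ has $s\ell$
fresh variables. The variables $y$ form $\ell$ blocks of size $s-1$, and the
variables $z$ form one block of size $\ell$. The formula says that at most one
variable in each block is true, so it is a 2-CNF. Each $y$-block has $s$
solutions and the $z$-block has $\ell+1$. We split a cell of
$F\wedge G_{s,\ell}$ into $\ell+1$ \emph{slices} according to the value of $z$.
With $m$ XORs, every slice has expected size
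\[
 \lambda=Ns^\ell/2^m.
\]

Algorithm~\ref{alg:test} asks whether some slice has at least $T$ solutions. It
is a test of the \emph{guess} $g=2^mT/s^\ell$, since $\lambda/T=N/g$. A test
that accepts makes only satisfiable calls. A test that rejects receives exactly
one refutation.

Algorithm~\ref{alg:padmc} goes through an increasing sequence of guesses. It
leaves a guess after $R$ tests have accepted it, and it stops at the $r$-th
rejection of the whole execution. An underestimate therefore requires \emph{all}
$r$ refutations to be misleading. For a median, half of them would be enough.

\begin{algorithm}[t]
\caption{$\PadTest(F,m,T)$}\label{alg:test}
\begin{algorithmic}[1]
\State Choose a fresh random XOR hash $h$ with $m$ rows over $(x,y,z)$
\State List the solutions of $F\wedge G_{s,\ell}\wedge(h=0)$ one by one, using
blocking clauses
\State \Return \textsf{accept} as soon as $T$ of them have the same $z$
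\State \Return \textsf{reject} if the solutions run out first
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\PadMC(F,\varepsilon,r,d,q)$ with block parameter $s$}\label{alg:padmc}
\begin{algorithmic}[1]
\State $\ell\gets\lfloor d/s\rfloor$;\quad $K\gets\lceil3/\varepsilon\rceil$;\quad
$R\gets r(d+\lceil\log q\rceil+2)$
\State $M\gets K(n+d)R+r$;\quad $B\gets\lfloor q/(3KM(\ell+1))\rfloor$
\State List up to $KB$ solutions of $F$; if there are fewer, \Return their
number\label{ln:exact}
\State $\mathsf{rejected}\gets0$
\For{$m=0,\dots,n+d-1$}
 \For{$j=K,\dots,2K-1$}
  \State $\mathsf{accepted}\gets0$
  \While{$\mathsf{accepted}<R$}
   \If{$\PadTest(F,m,jB)$ accepts}
    $\mathsf{accepted}\gets\mathsf{accepted}+1$
   \Else\ $\mathsf{rejected}\gets\mathsf{rejected}+1$
   \EndIf
   \If{$\mathsf{rejected}=r$} \Return $2^mjB/s^\ell$ \EndIf
  \EndWhile
 \EndFor
\EndFor
\State \Return $2^{n+d}KB/s^\ell$\label{ln:last}
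\end{algorithmic}
\end{algorithm}

\subsection{Refutation Reduction}\label{sec:reduction}

Chebyshev's inequality bounds the probability of a wrong rejection by
$O(1/\lambda)$ for a fixed tolerance. The next lemma improves this by a factor
of $8s2^{-s}$ for every $s$ padding variables.

\begin{lemma}\label{lem:tail}
Let $0<\eta<1$ and $c=(2^{s+3}/\eta^2)^{s^2}$. For every $F$, $\ell$, and $m$
with $\lambda\ge c$,
\[
 \Pr[\text{every slice has at most }(1-\eta)\lambda\text{ solutions}]
 \le\frac{3c}{\lambda}\,(8s2^{-s})^\ell.
\]
\end{lemma}

We defer its proof and derive the main theorem.

\begin{theorem}\label{thm:main}
For every $\gamma\in(0,1)$ there are constants $s$ and $C$ with the following
property. Let $0<\varepsilon\le1$, let $q\ge(2nr(d+1)/\varepsilon)^C$, and put
$b=r(d+\log q)$.
\begin{enumerate}
\item {\PadMC} is an $(r,d,q)$-counter that fails with probability at most
$2^{-(1-\gamma)b}$ for every formula and solver.
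\item If $n\ge2b$, then $\delta^*\ge2^{-(1+\gamma)b}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For statement 2, take $C\ge15/\gamma$. Then
$\log(r+2)+13\le15\log(2r)\le\gamma\log q$. Both $b_0+2$ and $b_0+r$ are thus at
most $(1+\gamma)b\le n$, and Theorem~\ref{thm:lower} applies.

For statement 1, choose $s$ with $\log(8s)\le\gamma s$. Put $\eta=\varepsilon/2$
and $t=\ell+1$, and let $c$ be as in Lemma~\ref{lem:tail}. Each of $c$, $2^s$,
$K$, $t$, and $M/\log q$ is bounded by a power of
$2nr(d+1)/\varepsilon\ge2$, with an exponent that depends only on $s$. For
sufficiently large $C$ we therefore have
\begin{equation}\label{eq:slack}
 36\,c\,2^sKM^2t\le q^\gamma.
\end{equation}
In particular $B\ge q/(6KMt)\ge cM$. Since $M\ge t$ and $c\ge8/\eta^2$, this
gives $B\ge c$ and $B\ge8t/\eta^2$.

\smallskip\noindent\emph{Resources.}
There are at most $M$ tests, and each makes at most $tT\le2tKB$ calls. With
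Line~\ref{ln:exact}, the total is at most $3KMtB\le q$. If Line~\ref{ln:exact}
returns, the answer is exact and there is one refutation. Otherwise there is one
refutation per rejection, hence at most $r$.

From now on assume $N\ge KB$, and regard the value in Line~\ref{ln:last} as the
last guess. The first guess is at most $N$. The last is at least $N$, because
$s^\ell\le2^d$. Consecutive guesses differ by a factor of at most
$1+1/K\le1+\varepsilon/3$.

\smallskip\noindent\emph{The event $L$.}
Consider a test of a guess $g<N/(1+\varepsilon)$. Its threshold satisfies
$B\le T<\lambda/(1+\varepsilon)\le(1-\eta)\lambda$. By Lemma~\ref{lem:tail},
whatever happened earlier, the test rejects with probability at most
\[
 p=\frac{3c}{B}\,2^{-(1-\gamma)s\ell}
 \le\frac{18\,c\,2^sKMt}{q}\,2^{-(1-\gamma)d}.
\]
If $L$ occurs, then $r$ of the at most $M$ tests are rejections of such guesses.
A union bound over their positions and~\eqref{eq:slack} give
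\[
 \Pr[L]\le(Mp)^r\le\big(\tfrac12\,2^{-(1-\gamma)(d+\log q)}\big)^r
 \le\tfrac12\,2^{-(1-\gamma)b}.
\]

\smallskip\noindent\emph{The event $U$.}
We may assume that some guess exceeds $(1+\varepsilon)N$. Let $g$ be the last
guess that does not. Then
$g\ge(1+\varepsilon)N/(1+\varepsilon/3)\ge(1+\eta)N$, so a test of $g$ has
$\lambda\le T/(1+\eta)$. By Proposition~\ref{prop:affine}, the size of a slice
has variance at most $\lambda$. By Chebyshev's inequality and a union bound over
the slices, the test accepts with probability at most
\[
 \frac{t\lambda}{(T-\lambda)^2}\le\frac{t(1+\eta)}{\eta^2T}\le\frac14.
\]
For $U$ to occur, the algorithm must leave $g$. This requires $R$ acceptances
among the first $R+r-1$ tests of $g$. Hence
$\Pr[U]\le2^{R+r}4^{-R}\le\frac12\,2^{-b}$. Adding the two bounds completes the
proof. \qed
\end{proof}

\begin{corollary}\label{cor:one}
Fix $\gamma\in(0,1)$, and let $0<\varepsilon\le1$ and $0<\delta\le1/2$.
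\begin{enumerate}
\item An $(\varepsilon,\delta)$-guarantee can be achieved with one refutation, a
2-CNF padding on at most $\lceil\log(1/\delta)/(1-\gamma)\rceil$ variables, and
$\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$ calls.
\item If $\delta\ge2^{-n/2}$ and $q$ is as in Theorem~\ref{thm:main}, every
$(r,d,q)$-counter with an $(\varepsilon,\delta)$-guarantee satisfies
$r(d+\log q)\ge\log(1/\delta)/(1+\gamma)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first claim is statement 1 of the theorem with $r=1$. For the second, either
$b>n/2\ge\log(1/\delta)$ or statement 2 applies. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tail}}\label{sec:tailproof}

Let $S$ be the set of pairs $(x,y)$ that satisfy $F$ and the constraints on $y$,
so that $|S|=Ns^\ell$. Write $h(x,y,z)=A(x,y)+A'z+\alpha$, and for
$\beta\in\Ftwo^m$ put
\[
 f(\beta)=|\{e\in S:Ae=\beta\}|.
\]
The slice of $z$ has size $f(A'z+\alpha)$. The $\ell+1$ values of $z$ are the
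zero vector and the unit vectors, which are affinely independent. Given $A$, the
slice sizes are therefore the values of $f$ at $\ell+1$ independent uniform
points.

Define
\[
 \varphi(v)=\frac1{|S|}\sum_{e\in S}(-1)^{v\cdot e},\qquad
 Q_\xi=\varphi(A^{\top}\xi)^2,\qquad
 Q=\sum_{\xi\in\Ftwo^m\setminus\{0\}}Q_\xi.
\]
Fourier inversion gives
$f(\beta)=\lambda\sum_\xi(-1)^{\xi\cdot\beta}\varphi(A^\top\xi)$. So, given $A$,
the size of a slice has mean $\lambda$ and variance $\lambda^2Q$. If
$\xi_1,\dots,\xi_k$ are linearly independent, then the vectors $A^\top\xi_i$ are
independent and uniform. In particular, $\E Q_\xi=1/|S|$ for $\xi\ne0$, and
$\E Q\le1/\lambda$.

Put
\[
 \tau=\eta^22^{-s},\qquad k=\lceil\ell/s^2\rceil+1,\qquad w=\tau2^{-k-1}.
\]
Then $c=(8/\tau)^{s^2}$ and $w^{-s^2}\le c\,2^\ell$. Moreover,
$\lambda\tau\ge c\tau\ge2^{s^3+1}$. The event in the lemma is covered by the
three events in the following observations.

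\begin{description}
\item[$O3$:] \emph{Some $Q_\xi$ with $\xi\ne0$ exceeds $w$.}
Since $S$ is a product set, for uniform $v$ the value $\varphi(v)$ is a product
of independent factors, one for $F$ and one for each $y$-block. The factor for
$F$ has modulus at most $1$ and second moment $1/N$. The factor for a block has
the form $(1\pm1\pm\dots\pm1)/s$ with $s-1$ independent signs. It equals $1$
with probability $2^{1-s}$, and otherwise has modulus at most $1-2/s$. Its
moment of order $2s^2$ is thus at most $2^{1-s}+e^{-4s}\le2^{2-s}$. By Markov's
inequality and a union bound,
\[
 \Pr\Big[\exists\,\xi\ne0:\ Q_\xi>w\Big]
 \le\frac{2^m}{N}\,2^{(2-s)\ell}\,w^{-s^2}
 \le\frac c\lambda\,(8s2^{-s})^\ell.
\]

\item[$O4$:] \emph{All these terms are at most $w$, but $Q>\tau$.}
Let $\Sigma$ be the sum of $Q_{\xi_1}\cdots Q_{\xi_k}$ over all ordered linearly
independent $k$-tuples. By independence,
$\E\Sigma\le(2^m/|S|)^k=\lambda^{-k}$. On the present event, the span of fewer
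than $k$ vectors contributes at most $2^kw=\tau/2$ to $Q$. The vectors outside
this span contribute at least $\tau/2$. Summing over $\xi_k$, then over
$\xi_{k-1}$, and so on, we obtain $\Sigma\ge(\tau/2)^k$. By Markov's inequality,
the event has probability at most
\[
 \Big(\frac2{\lambda\tau}\Big)^k
 \le\frac2{\lambda\tau}\,2^{-s^3(k-1)}\le\frac c\lambda\,2^{-s\ell}.
\]

\item[$O5$:] \emph{$Q\le\tau$, but every slice has size at most
$(1-\eta)\lambda$.}
Given $A$ with $Q\le\tau$, Chebyshev's inequality and the independence of the
slices bound the probability by
$(Q/\eta^2)^{\ell+1}\le2^{-s\ell}Q/\eta^2$. Averaging over $A$ gives at most
$2^{-s\ell}/(\eta^2\lambda)\le(c/\lambda)\,2^{-s\ell}$.
\end{description}
The sum of the three bounds is at most $(3c/\lambda)(8s2^{-s})^\ell$. \qed

\section{Counting Without Repetition}\label{sec:single}

{\PadMC} draws many hash functions, and its constant $C$ is large. We now show
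that a padding of logarithmic size also removes the repetitions from
{\ApproxMC} itself. Let
\[
 F_\ell=F\wedge\bigwedge_{j=1}^{\ell}
 \big(y_{j,3}\leftrightarrow(y_{j,1}\wedge y_{j,2})\big),
\]
where the $3\ell$ variables $y_{j,i}$ are fresh. This formula has $n'=n+3\ell$
variables and $4^\ell N$ solutions. The XORs must range over all $n'$ variables.
A preprocessor must not remove the gate outputs from them, although these are
determined by the gate inputs.

We recall the procedure {\Core}~\cite{CMV16,YM23}, together with the initial
check for a small count. It draws one random XOR hash with $n'$ rows. Let
$\Cnt_m$ be the size of the cell defined by the first $m$ rows. The procedure
finds the least $m\ge0$ with $\Cnt_m<\thresh$ and returns $2^m\Cnt_m$. If no
such $m$ exists, its output is arbitrary. On the input $F_\ell$, the mean of
$\Cnt_m$ is $\mu_m=4^\ell N/2^m$.

\begin{lemma}\label{lem:binomial}
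Let $\mathsf{Bin}_m$ be binomial with parameters $4^\ell N$ and $2^{-m}$. For
every $F$, $\ell$, $m$, and $t$, the cell sizes of $F_\ell$ satisfy
\[
 \big|\Pr[\Cnt_m\le t]-\Pr[\mathsf{Bin}_m\le t]\big|\le2\mu_m^3\,(3/4)^\ell.
\]
\end{lemma}

The proof is in Appendix~\ref{app:binomial}. High confidence requires large
cells, so it matters that the bound grows only polynomially with $\mu_m$, with
an exponent that does not depend on $\ell$.

\begin{theorem}\label{thm:single}
Let $0<\varepsilon\le1$ and $0<\delta<1$, and set
\[
 \thresh=\big\lceil72\,\varepsilon^{-2}\ln(12/\delta)\big\rceil,\qquad
 \ell=\big\lceil\log_{4/3}(584\,\thresh^3/\delta)\big\rceil.
\]
For every $F$, the result of one run of {\Core} on $F_\ell$, divided by
$4^\ell$, is within a factor $1+\varepsilon$ of $N$ with probability at least
$1-\delta$.
\end{theorem}
\begin{proof}
Write $T=\thresh$ and $\eta=\varepsilon/3$. If $\mu_0<T$, the answer is exact.
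Otherwise let $m^*$ be the least $m$ with $(1+\eta)\mu_m\le T$. Then
$1\le m^*\le n'$ and $3T/8\le\mu_{m^*}\le T$. Suppose that
\begin{equation}\label{eq:good}
 |\Cnt_m-\mu_m|<\eta\mu_m
 \quad\text{for all }m\in\{m^*-2,\,m^*-1,\,m^*\}\text{ with }m\ge0.
\end{equation}
Then $\Cnt_{m^*}<T$. If $m^*\ge2$, we also have
$\Cnt_{m^*-2}>\frac23\cdot4\cdot\frac{3T}8=T$. Since the cells are nested, the
procedure stops at $m^*-1$ or $m^*$. The estimate then lies between $(1-\eta)N$
and $(1+\eta)N$, which is within the tolerance.

By the Chernoff bound and two applications of Lemma~\ref{lem:binomial}, a given
$m$ violates~\eqref{eq:good} with probability at most
$2e^{-\eta^2\mu_m/3}+4\mu_m^3(3/4)^\ell$. The sum over the three values of $m$
is at most
\[
 6e^{-\eta^2T/8}+4(1+8+64)\,T^3(3/4)^\ell\le\delta/2+\delta/2.
\]
This proves the theorem. \qed
\end{proof}

Binary search finds $m$ with $O(\thresh\cdot\log n')$ calls. A scan through
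$m=0,1,2,\dots$ makes at most $(n'+1)\,\thresh$ calls and receives at most one
refutation. For $\delta\le\varepsilon/2$, the padding has $O(\log(1/\delta))$
variables. By Theorem~\ref{thm:lower}, this order is necessary for a counter
with one refutation and $q$ calls whenever $2^{-n/2}\le\delta\le2^{-30}q^{-2}$.

\section{Conclusion}\label{sec:conclusion}

For black-box XOR counters with a sufficiently large polynomial number of calls,
and formulas with sufficiently many variables, the optimal error exponent is
$r(d+\log q)$ up to a factor arbitrarily close to one. With XORs and blocking
clauses alone, the number of refutations must grow with the confidence. Padding
by at-most-one constraints removes this need at the best possible rate. Padding
by AND gates lets a single run of {\Core}, with a larger threshold, replace the
median. We have not run experiments. Whether solvers can handle padded cells
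quickly enough to turn these savings into shorter running times remains open.

\appendix

\section{Proof of Lemma~\ref{lem:binomial}}\label{app:binomial}

We compare characteristic functions. Each gate is removed at the cost of a
factor $6$ and one more dimension in an average over cubes. By
Lemma~\ref{lem:three}, a dimension costs a factor $2^3$. The total cost of $48$
per gate is less than the factor $4^3$ by which a gate increases $\mu_m^3$.

\paragraph{Setup.}
The four solutions $000,100,010,111$ of a gate are affinely independent. Number
them $1,\dots,4$, so that a solution of $F_\ell$ is a tuple
$(x,v_1,\dots,v_\ell)$ with $x\in\sol{F}$ and $v_j\in\{1,\dots,4\}$. Adding an
independent uniform vector to the hash for each gate does not change its
distribution. By Proposition~\ref{prop:affine}, we may therefore write the first
$m$ rows as
\[
 h(x,v_1,\dots,v_\ell)=z+Ax+T_1[v_1]+\dots+T_\ell[v_\ell].
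\]
Here the matrix $A$ and the vectors $z,T_j[v]\in\Ftwo^m$ are uniform and
mutually independent.

Fix a real $\theta$. Define $\psi$ on $\Ftwo^m$ by $\psi(0)=e^{i\theta}$ and
$\psi=1$ elsewhere. Put
\[
 \Psi_0(z)=\prod_{x\in\sol{F}}\psi(z+Ax),\qquad
 \Psi_j(z)=\prod_{v=1}^4\Psi_{j-1}(z+T_j[v]).
\]
Then $\Psi_\ell(z)=e^{i\theta\Cnt_m}$. Write
$\Delta_u\Psi(z)=\Psi(z)\overline{\Psi(z+u)}$. With further independent uniform
vectors $u_1,u_2,\dots$, define
\[
 D_{j,k}=2^{-m}\sum_{z\in\Ftwo^m}\Delta_{u_k}\cdots\Delta_{u_1}\Psi_j(z),
 \qquad a_{j,k}=\E D_{j,k}.
\]
We have $|D_{j,k}|\le1$. For $k\ge1$, the value $D_{j,k}$ is real, because the
substitution $z\mapsto z+u_k$ conjugates each summand. Moreover,
\begin{equation}\label{eq:rec}
 a_{j+1,k}=\E\big[D_{j,k}^4\big],\qquad
 a_{j,k+1}=\E\big[|D_{j,k}|^2\big].
\end{equation}
The first identity follows by averaging over the four independent vectors
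$T_{j+1}[v]$. The second follows by averaging over $u_{k+1}$.

Our goal is to compare $a_{\ell,0}=\E e^{i\theta\Cnt_m}$ with
$\chi_*^{4^\ell}=\E e^{i\theta\mathsf{Bin}_m}$, where
\[
 \chi_*=\big(1+2^{-m}(e^{i\theta}-1)\big)^N.
\]
Put $\chi=a_{0,0}$ and $\rho=(N2^{-m}|e^{i\theta}-1|)^3$. For $k\ge1$, let
\[
 e_{j,k}=a_{j,k}-|\chi|^{4^j2^k}.
\]

\paragraph{No gates.}
The function $\Delta_{u_k}\cdots\Delta_{u_1}\Psi_0(z)$ is a product of $N2^k$
values of $\psi$ or $\overline\psi$. Their arguments are
$z+Ax+\sum_l\omega_lu_l$, for $x\in\sol{F}$ and $\omega\in\Ftwo^k$. These are
the values of a random XOR hash at the distinct points $(x,\omega)$, so they are
3-wise independent. For $k\ge1$, exactly half of the factors are conjugated.
Lemma~\ref{lem:three} gives
\begin{equation}\label{eq:base}
 |\chi-\chi_*|\le\rho/3,\qquad
 \big|a_{0,k}-|\chi_*|^{2^k}\big|\le8^k\rho/3\quad(k\ge1).
\end{equation}
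By~\eqref{eq:rec}, we also have $a_{0,k+1}\ge|a_{0,k}|^2$ for all $k\ge0$.
Hence, for $k\ge1$,
\begin{equation}\label{eq:ezero}
 0\le e_{0,k}\le(8^k+2^k)\rho/3\le8^k\rho/2.
\end{equation}

\paragraph{Adding a gate when $k\ge1$.}
By~\eqref{eq:rec} and Jensen's inequality, $a_{j+1,k}\ge a_{j,k}^4$. It follows
by induction that $e_{j,k}\ge0$ for all $j$. Write $D=D_{j,k}\in[-1,1]$ and
$\beta=|\chi|^{4^j2^k}\in[0,1]$. Taylor's theorem gives
\[
 D^4\le\beta^4+4\beta^3(D-\beta)+6(D-\beta)^2.
\]
By~\eqref{eq:rec}, $\E(D-\beta)^2=e_{j,k+1}-2\beta e_{j,k}$. Taking
expectations, we obtain
\[
 e_{j+1,k}\le6e_{j,k+1}+(4\beta^3-12\beta)\,e_{j,k}\le6e_{j,k+1}.
\]
Together with~\eqref{eq:ezero}, this yields
\begin{equation}\label{eq:eone}
 e_{j,1}\le6^je_{0,j+1}\le4\cdot48^j\rho.
\end{equation}

\paragraph{Adding a gate when $k=0$.}
Let $f_j=|a_{j,0}-\chi^{4^j}|$, so that $f_0=0$. The second derivative of
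$w\mapsto w^4$ has modulus at most $12$ on the unit disc. Expanding this
function around $a_{j,0}$ and using~\eqref{eq:rec}, we get
\[
 |a_{j+1,0}-a_{j,0}^4|\le6\,\E|D_{j,0}-a_{j,0}|^2
 =6\big(a_{j,1}-|a_{j,0}|^2\big)\le6(e_{j,1}+2f_j).
\]
Also $|a_{j,0}^4-\chi^{4^{j+1}}|\le4f_j$. By~\eqref{eq:eone},
$f_{j+1}\le16f_j+24\cdot48^j\rho$, and therefore
$f_\ell\le\frac34(48^\ell-16^\ell)\rho$. By~\eqref{eq:base},
$|\chi^{4^\ell}-\chi_*^{4^\ell}|\le4^\ell\rho/3$. Since
$N2^{-m}=4^{-\ell}\mu_m$, we conclude that
\begin{equation}\label{eq:cf}
 \big|\E e^{i\theta\Cnt_m}-\E e^{i\theta\mathsf{Bin}_m}\big|
 \le48^\ell\rho=(3/4)^\ell\mu_m^3\,|e^{i\theta}-1|^3.
\end{equation}

\paragraph{Inversion.}
For integers $t$, let $c_t=\Pr[\Cnt_m\le t]-\Pr[\mathsf{Bin}_m\le t]$. Only
finitely many $c_t$ are nonzero, and
\[
 \E e^{i\theta\Cnt_m}-\E e^{i\theta\mathsf{Bin}_m}
 =(1-e^{i\theta})\sum_tc_t\,e^{it\theta}.
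\]
Fourier inversion and~\eqref{eq:cf} give
\[
 |c_t|\le(3/4)^\ell\mu_m^3\cdot\frac1{2\pi}\int_0^{2\pi}|e^{i\theta}-1|^2\,d\theta
 =2\mu_m^3\,(3/4)^\ell,
\]
as claimed. \qed

\end{document}
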